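\documentclass{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bF}{\mathbb F}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}

\title[Navigating a nearly minimal net on a sphere]{Navigating a nearly minimal net on a high-dimensional sphere using two rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $\alpha>0$ and all sufficiently large $n$, we construct two rotations of $\bR^n$ with the following property. For every $\epsilon\le 1/\ln n$, the pole can be moved to within $\epsilon$ of any given point of $S^{n-1}$ by a word of length at most $(1+\alpha)(n-1)\log_3(1/\epsilon)$, and a zero-error randomized algorithm finds such a word in expected time polynomial in $n$ and $\ln(1/\epsilon)$. No pair of rotations allows a bound below $(n-1)\log_3(1/\epsilon)$. The same method gives two-element gate sets in $SO_n$ and $SU_n$, for large $n$, which compile every target in expected polynomial time with a length that is within a factor $1+\alpha$ of the counting bound as $\epsilon\to0$. Using known expanders, we also obtain a bounded number of rotations whose words form a net of size $\epsilon^{-(1+\alpha)(n-1)}$ that is both searchable and equidistributed in Wasserstein distance.
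\end{abstract}

\maketitle

\section{Introduction}

This article gives an algorithm for the following problem. A few rotations of $\bR^n$ are fixed in advance. Given a point $y$ of the unit sphere and a tolerance $\epsilon\le1$, one has to write down a short word in these rotations that moves the pole $e_1$ to within $\epsilon$ of $y$. Two rotations and their inverses have fewer than $2\cdot 3^l$ reduced words of length at most $l$, and a cap of Euclidean radius $\epsilon$ has normalized measure at most $\frac12\epsilon^{n-1}$. So some $y$ requires
\begin{equation}\label{volume}
l\ge (n-1)\log_3(1/\epsilon).
\end{equation}
We show that in high dimension, for a suitably designed pair of rotations, an algorithm running in expected polynomial time comes within a factor $1+\alpha$ of this bound, for any prescribed $\alpha>0$. The corresponding statement holds in the groups $SO_n$ and $SU_n$, where the problem is that of compiling a gate.

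In \cite{CN}, Chakraborty and Narayanan showed that the words of length $O(n\ln(1/\epsilon))$ in $O(n\ln(1/\epsilon))$ Haar random rotations produce, with high probability, an equidistributed net on the sphere. They compared its size with the volumetric lower bound, and they set aside the question of reaching a given target without exhaustive search. That question is our starting point.

In \cite{LPS}, Lubotzky, Phillips and Sarnak distributed points on $S^2$ by means of a spectral gap. A gap yields approximating words of length $O(\ln(1/\epsilon))$ \cite{HRC}. Gaps are now known for algebraic generators of dense subgroups \cite{BG,BdS}, and for certain bounded generating sets uniformly in the dimension \cite{ABHHT}. These arguments do not locate the word. Moreover, even an optimal gap gives a net only at twice the length allowed by counting \cite{Sa}. The Solovay--Kitaev algorithm does locate a word, for every dense gate set, but its length is a higher power of $\ln(1/\epsilon)$; see \cite{Ku}.

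In \cite{KMM}, Kliuchnikov, Maslov and Mosca used sums of four squares to find words of length $O(\ln(1/\epsilon))$ efficiently, with the help of ancillas; see also \cite{Kl}. The sharp constant has been studied mostly in $PU_2$. There the algorithm of Ross and Selinger \cite{RS} is optimal for diagonal targets and loses a factor $3$ for general ones. Parzanchevski and Sarnak \cite{PS} single out the removal of this factor as a basic problem about golden gates. It has been lowered to $7/3$ \cite{CP,St,BS}, under number-theoretic heuristics, and golden gates have been extended to $PU_3$, $PU_4$ and $PU_8$ \cite{EP,DEP}. We know of no earlier polynomial time algorithm, for any gate set in a compact simple group, that achieves a factor below $7/3$ on all targets. Our results bring the factor arbitrarily close to $1$, unconditionally, for our own gate sets and in large dimension.

We now state the two main theorems, under the numbers they carry in Sections 3 and 4. Let $\bF$ be $\bR$ or $\bC$, and let $G_n$ be $SO_n$ or $SU_n$ accordingly. For $1\le f\le n$, let $E_f$ be the matrix with columns $e_1,\dots,e_f$, and let $X_{n,f}=\{gE_f:g\in G_n\}$. Thus $X_{n,1}$ is the unit sphere and $X_{n,n}=G_n$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

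\medskip
\noindent{\bf Theorem \ref{main1}:}
\emph{For every $\alpha\in(0,1]$ there are an integer $n_0$ and a matrix $b_\alpha$, with entries in $\bF\cap\bZ[\frac12,i]$, such that the following holds for all $n\ge n_0$. Let $a\in G_n$ be the signed cyclic shift of coordinates, and let $b=b_\alpha\oplus I\in G_n$. Given $Y\in X_{n,f}$ and $0<\epsilon\le1/\ln n$, one can find, in expected time polynomial in $n$ and $\ln(1/\epsilon)$, a word $w$ in $a^{\pm1},b^{\pm1}$ with
\[
\|wE_f-Y\|_{\HS}\le\epsilon\sqrt f,\qquad
\operatorname{length}(w)\le(1+\alpha)\dim X_{n,f}\,\log_3(1/\epsilon).
\]
In particular, for $g\in G_n$ and any $\epsilon\in(0,1]$, one can find a word of length at most $(1+\alpha)\dim G_n\log_3(\sqrt n/\epsilon)$ with $\|w-g\|\le\epsilon$.}

\medskip
\noindent{\bf Theorem \ref{main2}:}
\emph{For every $\alpha\in(0,1]$ there are $k_0$ and $n_0$ such that, for all $n\ge n_0$, one can construct a symmetric multiset $S\subset SO_n$ of at most $k_0$ rotations with the following property. For every $0<\epsilon\le1/\ln n$ there is an $l$ with $|S|^l\le\epsilon^{-(1+\alpha)(n-1)}$ such that:
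\begin{enumerate}
\item[(i)] $S^le_1$ is an $\epsilon$-net of $S^{n-1}$, and a word of $S^l$ approximating a given point can be found in expected time polynomial in $n$ and $\ln(1/\epsilon)$;
\item[(ii)] for every $x_0\in S^{n-1}$, the uniform measure on the multiset $S^lx_0$ is within $\epsilon$ of the uniform measure on $S^{n-1}$ in $1$-Wasserstein distance.
\end{enumerate}}

\medskip
The thresholds $n_0$ are very large. If the alphabet may depend on $n$, no large threshold is needed: Corollary \ref{everyn} gives the factor $1+O(1/n)$, as $\epsilon\to0$, for all $n\ge9$. Part (ii) of Theorem \ref{main2}, taken alone, follows by a standard argument from the expanders of \cite{ABHHT} and \cite{JMRW}. What is new is that the same words satisfy (i). Theorem \ref{main1} uses no spectral gap.

The proof has two ideas. First, in a block of $m$ coordinates we round all but four, and complete the result to a rational unit vector by Lagrange's theorem. The four new coordinates point in an uncontrolled direction, but the cost of correcting this does not grow with $m$. The rational vector itself is expanded into digits, almost without loss, along a chain of Kneser neighbours. Second, we show that two letters can imitate a large alphabet at nearly the full information rate, provided they are allowed to scramble a bounded set of spare coordinates. The use of four squares comes from \cite{KMM}, and its combination with reflections from \cite{Kl}. Paying to correct uncontrolled coordinates is also the idea behind the factor $7/3$ in \cite{CP,St}. Exact synthesis in the presence of a nontrivial class number was treated for quaternion algebras in \cite{KY}.

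As in \cite{CN}, we work in a real number model of computation. Arithmetic operations, square roots and comparisons on real data have unit cost. The integers that occur have $O(\ln(n/\epsilon))$ bits, and rounding is done by binary search. The alphabets are deterministic, and $b_\alpha$ is computed from $\alpha$ by a finite search. Running times may depend arbitrarily on $\alpha$ and on the fixed alphabets. The phrase \emph{one can find} always refers to an algorithm that never errs and runs in expected time polynomial in $n$ and the logarithm of the inverse tolerance. Its only random step is the writing of an integer as a sum of four squares.

\section{Application of Unimodular Lattices}

In this section we solve the problem in a fixed dimension $m$, using a large alphabet. Let $\Gamma_m$ be the group of orthogonal $m\times m$ matrices with entries in $\bZ[\frac12]$. For a unit vector $z$, let $R_z=I-2zz^T$ be the corresponding reflection. The first lemma is known \cite{AGR}.

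\begin{lem}\label{transitive}
Every unit vector in $\bZ[\frac12]^m$ is mapped to $e_1$ by an element of $\Gamma_m$.
\end{lem}

\begin{proof}
Write the vector as $2^{-j}v$ with $v\in\bZ^m$. If $j=0$, a signed permutation suffices. If $j\ge1$, then $4$ divides $|v|^2$, so the odd entries of $v$ can be grouped into quadruples. After at most one change of sign, a quadruple $x$ has $\sum x_i\equiv2\pmod 4$. The reflection $x\mapsto x-\frac12(\sum x_i)(1,1,1,1)$ then makes its entries even. Doing this to every quadruple lowers $j$ by one.
\end{proof}

By a \emph{unimodular lattice} we mean a lattice $L\subset\bZ[\frac12]^m$ of rank $m$ and covolume $1$ on which the inner product takes integer values. Such a lattice is its own dual. Its basis matrices lie in $GL_m(\bZ[\frac12])$, so every isometry between two such lattices lies in $\Gamma_m$. By a theorem of Hermite, they fall into a finite number $h_m$ of isometry classes \cite[Ch.~II]{MH}. The next lemma is a form of Kneser's neighbour construction \cite{Kn}.

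\begin{lem}\label{neighbour}
Let $L$ be unimodular and let $P\ge2$ be a power of $2$. For $v\in L$ with $P^2$ dividing $|v|^2$, put
\[
L_v=\{x\in L:\langle x,v\rangle\in P\bZ\},\qquad L(v)=L_v+\bZ\,v/P.
\]
Then $L(v)$ is unimodular and depends only on $v$ modulo $P^2L$. At most $2P^m$ different lattices $L(v)$ arise.
\end{lem}

\begin{proof}
Inner products on $L(v)$ are integers by construction. Let $q$ be the least positive integer with $qv/P\in L$. Since $L$ is self-dual, the homomorphism $x\mapsto\langle x,v\rangle/P$ from $L$ to $\mathbb Q/\bZ$ has an image of order $q$. Hence $[L:L_v]=q$. Since $|v/P|^2\in\bZ$, a multiple of $v/P$ that lies in $L$ also lies in $L_v$. Hence $[L(v):L_v]=q$, and $L(v)$ has covolume $1$.

Suppose $v'=v+Px$, with $x\in L$, also satisfies the hypothesis. Then $L_{v'}=L_v$, and $L(v')=L_v+\bZ(v/P+x)$ is determined by $\langle x,v\rangle$ modulo $P$. In particular $L(v')=L(v)$ if $x\in PL$. Expanding $|v'|^2$ shows that $P$ divides $2\langle x,v\rangle$. So each of the $P^m$ classes in $L/PL$ contributes at most two lattices.
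\end{proof}

\begin{lem}\label{digits}
Let $P\ge2$ be a power of $2$. There is a set $\Sigma(m,P)\subset\Gamma_m$ of at most $4h_mP^m$ elements with the following property. Given $v\in\bZ^m$ with $|v|=P^j$, one can compute, in time polynomial in $j$, a word $\gamma$ of length $j+1$ in $\Sigma(m,P)$ with $\gamma v=P^je_1$.
\end{lem}

\begin{proof}
Choose a representative of each isometry class, with $\bZ^m$ among them. For each representative $L$, put two kinds of letters into $\Sigma(m,P)$. For each lattice $L(v)$, take one isometry from $L(v)$ onto its representative. For each unit vector of $L$, take one element of $\Gamma_m$ that maps it to $e_1$ (Lemma \ref{transitive}). An integral lattice has at most $2m\le2P^m$ unit vectors, which gives the bound on the size. Only the classes reached from $\bZ^m$ by repeated neighbours are needed, so the alphabet is found by a finite search.

Put $v_0=v$. Suppose that $i<j$, that $v_i$ lies in a representative $L$, and that $|v_i|=P^{j-i}$. Then $v_i/P\in L(v_i)$. Look up the letter $s_{i+1}$ attached to $L(v_i)$, and put $v_{i+1}=s_{i+1}v_i/P$. This vector again lies in a representative. Finally $v_j$ is a unit vector, and one more letter maps it to $e_1$.
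\end{proof}

We use the following unconditional result from \cite{RaS}; see also \cite{PT}.

\begin{thm}[Rabin--Shallit]\label{foursq}
A randomized algorithm writes any nonnegative integer as a sum of four squares, in expected time polynomial in its number of digits.
\end{thm}

\begin{prop}\label{block}
For $m\ge8$ there is a constant $C_m$ with the following property. Let $K>1$ be a power of $2^{8m}$. There is a set $\Sigma\subset\Gamma_m$ of at most $C_mK$ elements, closed under inverses and containing the signed permutations, such that for $0<\delta<1$:
\begin{enumerate}
\item[(a)] Given a unit vector $z\in\bR^4\subset\bR^m$, one can find a $\Sigma$-word $\gamma$ of length at most $16\log_K(1/\delta)+3$ with $\|\gamma^{-1}R_{e_1}\gamma-R_z\|\le\delta$.
\item[(b)] Given a unit vector $y\in\bR^m$, one can find a $\Sigma$-word $\gamma$ of length at most $(m+32)\log_K(1/\delta)+C_m$ with $|\gamma y-e_1|\le\delta$.
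\end{enumerate}
\end{prop}

\begin{proof}
Let $\Sigma$ consist of $\Sigma(m,K^{1/m})$, of $\Sigma(8,K^{1/8})$ acting on the first eight coordinates, of their inverses, and of the signed permutations.

(a) Let $Q$ be the least power of $K^{1/8}$ with $Q\ge16/\delta^2$. Round the entries of $Qz$ towards zero to obtain $u\in\bZ^4$. By Theorem \ref{foursq}, find $u'\in\bZ^4$ with $|u'|^2=Q^2-|u|^2$. The unit vector $x=(u,u')/Q\in\bR^8$ satisfies
\[
|x-z|^2=2-2\langle u,z\rangle/Q\le4/Q,
\]
because $\langle u,z\rangle\ge Q-\sum|z_i|\ge Q-2$. Lemma \ref{digits} gives a word $\gamma$ with $\gamma x=e_1$, of length at most $8\log_K(16/\delta^2)+2$. Then $\gamma^{-1}R_{e_1}\gamma=R_x$, and $\|R_x-R_z\|\le2|x-z|\le\delta$.

(b) Write $y=(y_1,y_2)\in\bR^4\times\bR^{m-4}$. After one permutation we may assume $|y_1|\ge m^{-1/2}$. Let $Q$ be the least power of $K^{1/m}$ with $Q\ge4m/\delta$. Round the entries of $Qy_2$ towards zero to obtain $v_2$. Find $v_1\in\bZ^4$ with $|v_1|^2=Q^2-|v_2|^2$, and put $v=(v_1,v_2)$. Then $|y_2-v_2/Q|\le\sqrt m/Q$, and
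\[
0\le\frac{|v_1|^2}{Q^2}-|y_1|^2=|y_2|^2-\frac{|v_2|^2}{Q^2}\le\frac{2\sqrt m}Q.
\]
Dividing by $|v_1|/Q+|y_1|\ge2m^{-1/2}$ gives $0\le|v_1|/Q-|y_1|\le m/Q$. Choose a unit vector $z\in\bR^4$ such that $R_zy_1$ is a positive multiple of $v_1$. Then
\[
|R_zy-v/Q|\le2m/Q\le\delta/2.
\]
By (a), a word of length at most $32\log_K(2/\delta)+7$ approximates $R_z$ to within $\delta/2$. By Lemma \ref{digits}, a word of length at most $m\log_K(4m/\delta)+2$ maps $v/Q$ to $e_1$. Their product is the required word.
\end{proof}

\begin{rem}\label{givens}
Every rotation of the plane spanned by $e_1,e_2$ has the form $R_{e_1}R_z$ with $z$ in that plane. By Givens elimination and Euler angles, every element of $G_T$ is a product of at most $3T^2$ explicitly computable factors. Each factor is a real rotation of two adjacent coordinates or, if $\bF=\bC$, the conjugate of such a rotation by $\diag(i,1)$.
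\end{rem}

From now on $\beta=\dim_\bR\bF$, and $\phi$ denotes the matrix $\diag(i,1,\dots,1)$.

\begin{cor}\label{everyn}
Fix $n\ge9$. There is a finite set $\Sigma\subset\Gamma_n$ such that, given $y\in S^{n-1}$ and $0<\epsilon<1$, one can find $w\in\Sigma^l$ with $|we_1-y|\le\epsilon$, where $|\Sigma|^l=O_n(\epsilon^{-(n+33)})$. The same holds for targets in $G_n$ and the operator norm, with the exponent $\dim G_n+O(n)$ in place of $n+33$, and with the letters $\phi^{\pm1}$ added if $\bF=\bC$.
\end{cor}

\begin{proof}
For the sphere, take $m=n$ in Proposition \ref{block}, take $K$ so large that $(n+32)\log_K(C_nK)\le n+33$, and invert the word in (b).

For the group, let $K$ be a large power of $2^{8\cdot n!}$. Take the union of the alphabets for $8\le m\le n$, each acting on the last $m$ coordinates. Put $\lambda=\log_K(1/\delta)$. By (a) and Remark \ref{givens}, any element of $G_2$ or $G_8$, acting on given coordinates, is approximated to within $O(\delta)$ by a word of length $O(\lambda+1)$.

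Suppose the target has determinant $\pm1$ and fixes $e_1,\dots,e_{j-1}$, where $m=n-j+1\ge9$. Apply (b) in dimension $m$ to the direction of the real part of column $j$. If $\bF=\bC$, next apply (b) in dimension $m-1$ to the imaginary parts of the entries below the diagonal, and then apply an element of $G_2$. This moves the column to within $O(\delta)$ of $e_j$, with length $(\beta m+O(1))\lambda+O_n(1)$. The resulting matrix is within $O(\delta)$ of an orthogonal or unitary matrix of determinant $\pm1$ that fixes $e_1,\dots,e_j$. We take the latter as the new target. When $m=8$, correct the sign and approximate the remaining element of $G_8$.

The total error is $O(n\delta)$, and the total length is $(\dim G_n+O(n))\lambda+O_n(1)$. Since $\log_K|\Sigma|\le1+o(1)$ as $K\to\infty$, the claim follows.
\end{proof}

\section{Hausdorff distance}

A subset of a metric space is an \emph{$\epsilon$-net} if its Hausdorff distance from the whole space is at most $\epsilon$. We now produce nets from two letters. The first step takes place in the free group $F$ on $A$ and $B$.

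\begin{defn}
Read a word in $A^{\pm1},B^{\pm1}$ from right to left. The \emph{height} at any moment is the sum of the exponents of $A$ read so far. The word is an \emph{$h$-excursion} if the height stays in $[0,h]$, ends at $0$, and is positive whenever $B^{\pm1}$ is read.
\end{defn}

\begin{lem}\label{routes}
For $N\ge2$ there are integers $r=r(N)$ and $h$, a finite quotient $X$ of $F$, and a set $\mathcal E$ of $h$-excursions of length $r-1$, with the following properties.
\begin{enumerate}
\item[(i)] $r(N)/\log_3N\to1$ as $N\to\infty$.
\item[(ii)] For every nonempty set $\Sigma$ of at most $N$ elements, there is a labelling $s:X\to\Sigma$ such that $\{s(ux):u\in\mathcal E\}=\Sigma$ for all $x\in X$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $t\ge3$. At least $2\cdot3^{t-3}$ reduced words of length $t$ begin and end with $B$. Let $\mathcal U_e$ be the set of those in which the exponents of $A$ add up to $e$. For some $e$ we have $|\mathcal U_e|\ge3^{t-3}/t$, and $|\mathcal U_{-e}|=|\mathcal U_e|$ by symmetry. Let $\mathcal E$ consist of the words
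\[
A^{-(t+1)}u_1u_2\cdots u_{2t}A^{t+1},
\]
with the $u_i$ taken alternately from $\mathcal U_e$ and $\mathcal U_{-e}$. These words are reduced and distinct. Each $u_i$ starts or ends at height $t+1$, so the height stays in $[1,2t+1]$ while it is read. Thus the words are $h$-excursions of length $r-1$, and there are at least $M$ of them, where
\[
h=2t+1,\qquad r=2t^2+2t+3,\qquad M=(3^{t-3}/t)^{2t}.
\]
Take the least $t$ for which $M\ge7rN$. As $t\to\infty$, we have $\log_3(M/7r)\sim r$, and the ratio of consecutive values of $r$ tends to $1$. This gives (i).

By Sanov's theorem \cite{San}, the matrices
$\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$
freely generate a free group, which we identify with $F$. A word of length at most $r$ has entries bounded by $3^r$. Let $X$ be the reduction of $F$ modulo $2\cdot3^r+1$. Then $\mathcal E$ injects into $X$, and $\ln|X|\le4(r+1)\ln3\le5r$.

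Label the elements of $X$ independently and uniformly from $\Sigma$. Since $N\le M\le3^r$, the probability that some label is missing from some set $\mathcal Ex$ is at most
\[
|X|\,N\,e^{-M/N}\le e^{5r}3^re^{-7r}<1.
\]
So a labelling as in (ii) exists, and exhaustive search finds one.
\end{proof}

We now fix the parameters. Given $\alpha$, choose $m\ge8$ with $(m+32)/(m-1)<1+\alpha/2$. Let $\Sigma$ be the alphabet of Proposition \ref{block}, with $\phi^{\pm1}$ added if $\bF=\bC$. Apply Lemma \ref{routes} with $N=C_mK+2$. Choose $K$ so large that
\begin{equation}\label{kappa}
\kappa:=\frac{m+32}{m-1}\cdot\frac r{\log_3K}\le1+\frac\alpha2.
\end{equation}
In the rest of this section, implied constants depend only on $\alpha$.

Take an orthonormal basis indexed by the triples $(x,j,i)$ with $x\in X$, $0\le j\le h$ and $1\le i\le m$. Order it so that, for $j<h$, the triple $(Ax,j+1,i)$ comes immediately after $(x,j,i)$. This is possible because the rule splits the triples into disjoint chains of length $h+1$. Let $V_{x,j}$ be the span of the $m$ basis vectors with given $x$ and $j$, identified with $\bF^m$. Define a unitary matrix $b_0$ as follows:
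\begin{itemize}
\item for $j\ge1$, it maps $V_{x,j}$ onto $V_{Bx,j}$ by the identity matrix;
\item it maps $V_{x,0}$ onto itself by the matrix $s(x)$.
\end{itemize}
Let $\tau$ be the $2\times2$ matrix that exchanges two coordinates, and put
\[
b_\alpha=I_h\oplus\tau\oplus b_0\oplus(\det b_0)^{-1}\oplus\tau.
\]
This matrix has determinant $1$ and entries in $\bF\cap\bZ[\frac12,i]$. Let $D\ge m+5$ be its size. For $n\ge2D$, define $a,b\in G_n$ by
\begin{equation}\label{pair}
ae_j=e_{j+1}\ \ (j<n),\qquad ae_n=(-1)^{n-1}e_1,\qquad b=b_\alpha\oplus I_{n-D}.
\end{equation}

A \emph{word} now means a word in $a^{\pm1},b^{\pm1}$. A matrix is \emph{supported} in an interval $J\subset[1,n]$ if it fixes $e_j$ for all $j\notin J$. If $g$ is supported in $J$ and $J+p\subset[1,n]$, then $a^pga^{-p}$ is the same matrix moved to $J+p$. We call it $g$ \emph{at position} $p$. Adjacent powers of $a$ combine. So the product of words $w_1,\dots,w_k$ at positions $p_1,\dots,p_k$ has length at most
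\begin{equation}\label{travel}
\sum_{i=1}^k\operatorname{length}(w_i)+\sum_{i=0}^{k}|p_{i+1}-p_i|,\qquad\text{where }p_0=p_{k+1}=0.
\end{equation}

The commutator arguments in the next lemma are familiar from embeddings into two-generator groups \cite{NN} and from circuits with borrowed ancillas \cite{Bar}.

\begin{lem}\label{machine}
The pair \eqref{pair} has the following properties.
\begin{enumerate}
\item[(a)] Every even permutation of the first $2D$ coordinates is a word of length $O(1)$.
\item[(b)] Given a $\Sigma$-word $\gamma$ of length $j$, one can compute a word of length $rj+O(1)$ that equals $\gamma\oplus\gamma'\oplus I_{n-D}$, for some unitary matrix $\gamma'$ of size $D-m$.
\item[(c)] Given $g\in G_T$ with $2\le T\le2D$, and $0<\delta<1$, one can find a word $w$ of length $O(\ln(2/\delta))$ with $\|w-g\oplus I\|\le\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The matrix $b$ is the transposition $(D-1\ D)$ times a matrix supported in $[1,D-2]$. Let $b'$ be $b$ at position $D-h-1$. It is the transposition $(D\ D+1)$ times a matrix supported in $[D+2,2D]$. So the commutator of $b$ and $b'$ is the commutator of these two transpositions, which is a $3$-cycle on $\{D-1,D,D+1\}$. Its translates inside $[1,2D]$ generate the alternating group.

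(b) Substitute $a,b$ for $A,B$ in an excursion $u\in\mathcal E$. The result is a product of matrices $a^{-t}b^{\pm1}a^t$ with $0\le t\le h$. Since $b$ is supported in $[h+1,D]$, the product is supported in $[1,D]$.

Follow the subspace $V_{x,0}$ as $u$ is read. The matrix $a$ maps $V_{x',t}$ onto $V_{Ax',t+1}$ for $t<h$, and $b$ maps $V_{x',t}$ onto $V_{Bx',t}$ for $t\ge1$. Both do so by the identity matrix. An excursion uses only these moves and their inverses. Hence $u$ maps $V_{x,0}$ onto $V_{ux,0}$ by the identity matrix.

Let $\gamma=s_j\cdots s_1$, and fix $x_0\in X$. By Lemma \ref{routes}, choose $u_i\in\mathcal E$ successively so that $x_i=u_ix_{i-1}$ has the label $s_i$. The word $bu_j\cdots bu_1$ has length $rj$ and is supported in $[1,D]$. It maps $V_{x_0,0}$ onto $V_{x_j,0}$ by the matrix $\gamma$. Multiply it on both sides by even permutations of $[1,D]$ that identify these two subspaces with the first $m$ coordinates. Such permutations exist because $D\ge m+2$.

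(c) By (b) we can realize $g_1=R_{e_1}\oplus\gamma_1'\oplus I$. For a $\Sigma$-word $\gamma$, we can also realize $g_2=\gamma\oplus I_{D-m}\oplus\gamma_2'\oplus I$, by using (b) and conjugating with an even permutation of $[m+1,2D]$. The blocks $\gamma_1'$ and $\gamma_2'$ occupy disjoint coordinates, so
\[
g_1g_2^{-1}g_1^{-1}g_2=R_{e_1}\gamma^{-1}R_{e_1}\gamma\oplus I_{n-m}.
\]
By Proposition \ref{block}(a), this approximates any given real rotation of the first two coordinates to within $\delta$, with length $O(\ln(2/\delta))$. If $\bF=\bC$, conjugation by the word $\phi\oplus\phi'\oplus I$ from (b) gives the conjugate of this rotation by $\diag(i,1)$. Now use Remark \ref{givens}, approximating each factor to within $\delta/(3T^2)$ and moving it into position.
\end{proof}

To describe the algorithm, we regard the entries of a vector as tokens placed along a line. A permutation of coordinates moves the tokens, and any other operation changes their values. There are $D-m$ \emph{scratch} tokens, which absorb the unwanted block $\gamma'$. Each other token is either \emph{live} or \emph{idle}.

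\begin{lem}[One sweep]\label{sweep}
Let $y$ be a unit vector supported in an interval $J$ of more than $D$ coordinates. Suppose the scratch tokens are at the left end of $J$, and $p$ tokens in $J$ are live. Given an integer $q\ge1$ and $0<\eta<1$, one can find a word supported in $J$, of length at most
\[
\kappa p\log_3(\sqrt q/\eta)+O(n),
\]
with the following effect.
\begin{enumerate}
\item[(i)] Apart from moving tokens, it acts trivially on the idle tokens, by a real orthogonal matrix on the live tokens, and by a unitary matrix on the scratch tokens. The scratch tokens finish at the left end of $J$.
\item[(ii)] All but at most $p/q+m$ of the live tokens are \emph{retired}, that is, declared idle. The real parts of the retired tokens form a vector of norm at most $\eta$.
\end{enumerate}
The same holds with imaginary parts in place of real parts.
\end{lem}

\begin{proof}
Put $\delta=\eta/\sqrt q$. We move a contiguous group of tokens, the \emph{convoy}, from left to right through $J$. It consists of the scratch tokens and at most $m$ live tokens. If the next token is live, it joins the convoy. Otherwise it is moved behind the convoy. Every rearrangement can be made even by exchanging two scratch tokens, so Lemma \ref{machine}(a) applies to it.

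When the convoy holds $m$ live tokens, we perform a \emph{merge}. Put these tokens first, and let $x\in\bR^m$ be the vector of their real parts. By Proposition \ref{block}(b), find a real $\Sigma$-word $\gamma$ with $\bigl|\gamma x-|x|e_1\bigr|\le\delta|x|$. (Take the empty word if $x=0$.) Apply $\gamma$ by Lemma \ref{machine}(b), at the position of the convoy. Retire the last $m-1$ of these tokens and leave them behind. The first one, the \emph{survivor}, stays in the convoy, except that after every $q$-th merge it too is left behind, still live. At the right end of $J$ the convoy releases its live tokens, and the scratch tokens travel back. Property (i) is clear.

There are at most $p/(m-1)$ merges, so at most $p/q+m$ tokens remain live. Divide the merges into consecutive runs of $q$, the last run possibly shorter. Let $\mu_i$ be the norm of the real parts of the tokens that join the convoy during run $i$. Different runs involve disjoint sets of tokens, so $\sum\mu_i^2\le1$. Every merge in run $i$ has $|x|\le\mu_i$. The squares of the real parts of the retired tokens therefore add up to at most $\sum_iq\delta^2\mu_i^2\le\eta^2$. This proves (ii).

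Each merge costs $r(m+32)\log_K(1/\delta)+O(1)$ letters. There are $O(n)$ rearrangements, and the position changes by $O(n)$ in total. The length bound follows from \eqref{kappa} and \eqref{travel}.
\end{proof}

Below, $o(\cdot)$ refers to $n\to\infty$ with $\alpha$ fixed, uniformly in all other data.

\begin{lem}[One column]\label{column}
Let $1\le j<n$, let $y\in\bF^n$ be a unit vector supported in $[j,n]$, and let $0<\epsilon\le1/\ln n$. One can find $U\in G_n$ supported in $[j,n]$, and a word $w$, such that
\[
Uy=ce_j+y',\qquad c\ge0,\quad y'\perp e_j,\quad|y'|\le\epsilon/4,\qquad\|w-U\|\le\frac\epsilon{2n},
\]
and $w$ has length at most $\bigl(\kappa\beta(n-j+1)+o(n)\bigr)\log_3(1/\epsilon)$.
\end{lem}

\begin{proof}
If $n-j+1\le2D$, choose $U$ with $Uy=e_j$ and apply Lemma \ref{machine}(c) at position $j-1$. The length is $O(n+\ln(n/\epsilon))=o(n)\ln(1/\epsilon)$.

Otherwise, declare the first $D-m$ tokens of $[j,n]$ to be scratch and the others live. Make three sweeps with $\eta=\epsilon/10$ and
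\[
q_1=\lceil\ln\ln n\rceil,\qquad q_2=\lceil\ln n\rceil,\qquad q_3=n.
\]
They start with at most $n-j+1$, $n/q_1+m$ and $n/q_2+m$ live tokens respectively, and they end with at most $m+1$. Write $L=\ln(1/\epsilon)\ge\ln\ln n$. The total length is at most
\[
\kappa(n-j+1)\log_3(1/\epsilon)+O\Bigl(n+n\ln q_1+\frac n{q_1}(L+\ln q_2)+\frac n{q_2}(L+\ln n)\Bigr),
\]
and the error term is $o(nL)$. The real parts of the retired tokens have squared norm at most $3\eta^2$.

If $\bF=\bC$, now declare the remaining live tokens idle, make all the retired tokens live again, and repeat the three sweeps on imaginary parts. These sweeps act on the revived tokens by real orthogonal matrices. So the real parts of those tokens still have squared norm at most $3\eta^2$.

In either case, the tokens that are retired at the end have squared norm at most $6\eta^2\le(\epsilon/4)^2$. The other tokens of $[j,n]$ number $T\le D-m+2(m+1)<2D$. One more journey of the convoy, at cost $O(n)$, gathers them into $[j,j+T-1]$. Some $g\in G_T$, acting on these coordinates, maps the vector of their values to a nonnegative multiple of $e_j$.

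Let $U$ be the product of all these operations. All of them except $g$ are exact words. Obtain $w$ by replacing $g$ with the word of Lemma \ref{machine}(c), for $\delta=\epsilon/(2n)$, conjugated by $a^{j-1}$. This adds $O(n+\ln(n/\epsilon))=o(nL)$ letters.
\end{proof}

\begin{thm}\label{main1}
Let $\alpha\in(0,1]$, let $n\ge n_0(\alpha)$, and let $a,b$ be as in \eqref{pair}. Given $1\le f\le n$, $Y\in X_{n,f}$ and $0<\epsilon\le1/\ln n$, one can find a word $w$ with
\[
\|wE_f-Y\|_{\HS}\le\epsilon\sqrt f,\qquad
\operatorname{length}(w)\le(1+\alpha)\dim X_{n,f}\,\log_3(1/\epsilon).
\]
In particular, for $g\in G_n$ and any $\epsilon\in(0,1]$, one can find a word of length at most $(1+\alpha)\dim G_n\log_3(\sqrt n/\epsilon)$ with $\|w-g\|\le\epsilon$.
\end{thm}

\begin{proof}
Let $k=\min(f,n-1)$. Then
\begin{equation}\label{dimension}
d:=\dim X_{n,f}=\sum_{j=1}^k\bigl(\beta(n-j+1)-1\bigr)\ge kn/2.
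\end{equation}
Put $Y_0=Y$. Suppose the first $j-1$ columns of $Y_{j-1}\in X_{n,f}$ are $e_1,\dots,e_{j-1}$. Its $j$-th column $y$ is then supported in $[j,n]$. Let $U_j$ and $w_j$ be given by Lemma \ref{column}. Write $U_jy=c_je_j+s_jz_j$, where $c_j\ge0$, $0\le s_j\le\epsilon/4$, and $z_j$ is a unit vector orthogonal to $e_1,\dots,e_j$. The plane rotation
\begin{equation}\label{correction}
\psi_j=I+(c_j-1)(e_je_j^*+z_jz_j^*)+s_j(e_jz_j^*-z_je_j^*)\in G_n
\end{equation}
maps $U_jy$ to $e_j$ and fixes $e_1,\dots,e_{j-1}$. Put $Y_j=\psi_jU_jY_{j-1}$. After $k$ steps we reach $Y_k=E_f$; when $f=n$, the last column is forced by the determinant.

The corrections $\psi_j$ are not part of the word, so we must bound their combined effect. Let $U=U_k\cdots U_1$, and let $\tilde\psi_j$ be the conjugate of $\psi_j$ by $U_k\cdots U_{j+1}$. The latter matrix fixes $e_1,\dots,e_j$. So $\tilde\psi_j$ again has the form \eqref{correction}, with a new unit vector $z_j$ orthogonal to $e_1,\dots,e_j$. Put $\Psi_j=\tilde\psi_k\cdots\tilde\psi_j$ and $\Psi_{k+1}=I$. Then $E_f=\Psi_1UY$.

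Since $\Psi_{j+1}$ fixes $e_j$, both $\Psi_{j+1}e_jz_j^*$ and $\Psi_{j+1}z_je_j^*$ have trace zero. Therefore
\[
|\tr\Psi_j-\tr\Psi_{j+1}|=\bigl|\tr\bigl(\Psi_{j+1}(\tilde\psi_j-I)\bigr)\bigr|\le2(1-c_j)\le2s_j^2\le\epsilon^2/8.
\]
Summing over $j$ gives
\[
\|UY-E_f\|_{\HS}^2\le\|\Psi_1-I\|_{\HS}^2=2(n-\operatorname{Re}\tr\Psi_1)\le k\epsilon^2/4.
\]
Also $\|w_k\cdots w_1-U\|\le\epsilon/2$. Hence $w=(w_k\cdots w_1)^{-1}$ satisfies $\|wE_f-Y\|_{\HS}\le\epsilon\sqrt f$.

By Lemma \ref{column} and \eqref{dimension}, the length of $w$ is at most
\[
\bigl(\kappa(d+k)+o(kn)\bigr)\log_3(1/\epsilon)=(\kappa+o(1))\,d\log_3(1/\epsilon).
\]
By \eqref{kappa}, this is at most $(1+\alpha)d\log_3(1/\epsilon)$ for large $n$. The algorithm makes $O(n^2)$ calls to Proposition \ref{block}, and it updates the current matrix letter by letter. So its expected running time is polynomial. For the last assertion, take $f=n$ and the tolerance $\epsilon/\sqrt n\le1/\ln n$.
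\end{proof}

\section{Equidistribution and Wasserstein Distance}

In this section $\bF=\bR$, and $\sigma$ is the uniform probability measure on $S^{n-1}$. The $1$-Wasserstein distance $W_1(\mu,\nu)$ is the least possible value of $\mathbb E|x-y|$ over couplings of $x\sim\mu$ and $y\sim\nu$. It bounds the difference between the two integrals of any $1$-Lipschitz function.

For a finite multiset $S\subset SO_n$, put
\[
T_S\varphi(x)=\frac1{|S|}\sum_{s\in S}\varphi(s^{-1}x).
\]
Let $\lambda(S)$ be the norm of $T_S$ on the functions of mean zero in $L^2(\sigma)$. This is the supremum of its norms on the spaces $H_j$ of spherical harmonics of degree $j\ge1$. We call $S$ \emph{symmetric} if it is invariant under inversion. We need two known results, the first from \cite[Theorem 1.4 and Corollary 2.18]{ABHHT} and the second from \cite[Theorem 1.10]{JMRW}.

\begin{thm}[Anshu--Balasubramanian--Haferkamp--Harrow--Tan]\label{uniform}
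There is an absolute constant $\Delta>0$ with the following property. For every $d\ge2$ there is an explicit list of at most $5400$ elements of $SU_d$ whose average has norm at most $1-\Delta$ in every finite-dimensional unitary representation without nonzero invariant vectors.
\end{thm}

\begin{thm}[Jeronimo--Mittal--Roy--Wigderson]\label{amplify}
Fix $\lambda_0\in(0,1)$. For a finite alphabet $S_0$ and $\lambda>0$, one can construct a list of $O(|S_0|\lambda^{-2-o(1)})$ words in $S_0$, where $o(1)\to0$ as $\lambda\to0$, with the following property. If the letters are replaced by unitary matrices of any common size whose average has norm at most $\lambda_0$, then the average of the words has norm at most $\lambda$.
\end{thm}

\begin{lem}\label{ramanujan}
Let $0<\theta<\frac12$, and let $k$ be sufficiently large in terms of $\theta$. For every $n\ge4$ one can construct a symmetric multiset $\Lambda\subset SO_n$ with $k/2\le|\Lambda|\le k$ and $\lambda(\Lambda)\le k^{-1/2+\theta}$.
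\end{lem}

\begin{proof}
We first find a multiset $S_0$ of bounded size with $\lambda(S_0)^2\le1-\Delta/4$. If $n=2d$, the group $SU_d$ is transitive on $S^{n-1}$, and the list of Theorem \ref{uniform} will do.

If $n=2d+1$, let $S_0=S_1\sqcup S_2$ consist of two copies of that list, one fixing $e_1$ and one fixing $e_n$. In $H_j$, the invariant vectors of the two copies of $SU_d$ are the multiples of the zonal harmonics with poles $e_1$ and $e_n$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto these two lines. The cosine of the angle between the lines is the modulus of the normalized Gegenbauer polynomial at $0$. It vanishes for odd $j$, and for even $j\ge2$ it equals
\[
\prod_{i=1}^{j/2}\frac{2i-1}{n+2i-3}\le\frac1{n-1}.
\]
So $\|\Pi_1+\Pi_2\|\le3/2$. For a unit vector $\varphi\in H_j$ we have $\|T_{S_i}\varphi\|_2^2\le1-\Delta\|\varphi-\Pi_i\varphi\|_2^2$. Averaging over $i=1,2$ and using convexity gives $\|T_{S_0}\varphi\|_2^2\le1-\Delta/4$.

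Now apply Theorem \ref{amplify} with $\lambda=k^{-1/2+\theta}$. For large $k$ it yields at most $k/2$ words. Adjoin their inverses, which does not increase the norm. Then repeat the whole list until its size lies in $[k/2,k]$.
\end{proof}

We shall add to $\Lambda$ a ball in the group generated by $a$ and $b$. This spoils the bound on $\lambda$. However, the words that use the new letters often are so rare that, in high dimension, they have a negligible effect on $W_1$.

\begin{thm}\label{main2}
For every $\alpha\in(0,1]$ there are $k_0$ and $n_0$ such that, for all $n\ge n_0$, one can construct a symmetric multiset $S\subset SO_n$ with $|S|\le k_0$ and the following property. For every $0<\epsilon\le1/\ln n$ there is an $l$ with $|S|^l\le\epsilon^{-(1+\alpha)(n-1)}$ such that:
\begin{enumerate}
\item[(i)] given $y\in S^{n-1}$, one can find $w\in S^l$ with $|we_1-y|\le\epsilon$;
\item[(ii)] for every $x_0\in S^{n-1}$, the uniform measure $\nu$ on the multiset $S^lx_0$ satisfies $W_1(\sigma,\nu)\le\epsilon$.
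\end{enumerate}
\end{thm}

\begin{proof}
Put $\theta=\alpha/15$. Fix $k$ so large that Lemma \ref{ramanujan} provides a multiset $\Lambda$, and that $k^{\theta^2/2}\ge8$. Let $a,b$ be the pair of Theorem \ref{main1} for the parameter $\theta$. Put
\[
q=\lfloor(1-\theta)\log_3k\rfloor\ge(1-2\theta)\log_3k.
\]
Let $\Theta$ be the multiset of reduced words of length at most $q$ in $a,b$, so that $|\Theta|\le2k^{1-\theta}$. Define
\[
S=\Lambda\sqcup\Theta,\qquad l=\lceil(1+5\theta)\,n\log_k(1/\epsilon)\rceil.
\]
Then $|S|\le2k\le k^{1+\theta}$. For large $n$ this gives
\[
|S|^l\le\epsilon^{-(1+\theta)(1+6\theta)n}\le\epsilon^{-(1+\alpha)(n-1)}.
\]

(i) Theorem \ref{main1} with $f=1$ gives a word of length at most $(1+\theta)(n-1)\log_3(1/\epsilon)\le ql$. Cut it into $l$ possibly empty pieces of length at most $q$. Each piece is an element of $\Theta$.

(ii) Let $\chi$ be the density, with respect to $\sigma$, of the uniform measure on the cap of radius $\epsilon/2$ about $x_0$. The sphere is covered by $(5/\epsilon)^n$ such caps, so $\|\chi-1\|_2\le\|\chi\|_2\le(5/\epsilon)^{n/2}$. Let $\nu^*$ be the measure with density $T_S^l\chi$. Rotations are isometries, so $W_1(\nu,\nu^*)\le\epsilon/2$. The sphere has diameter $2$, so $W_1(\nu^*,\sigma)\le\|T_S^l(\chi-1)\|_1$.

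Write $T_S=(1-p)T_\Lambda+pT_\Theta$, where $p=|\Theta|/|S|\le4k^{-\theta}$. Expand $T_S^l$ as a convex combination of $2^l$ products. Those with more than $\theta l$ factors $T_\Theta$ have total weight at most
\[
2^lp^{\theta l}\le(8k^{-\theta^2})^l\le k^{-\theta^2l/2}\le\epsilon^{\theta^2n/2}.
\]
Each of them maps $\chi-1$ to a function of $L^1$ norm at most $2$. Every other product has at least $(1-\theta)l$ factors $T_\Lambda$. It therefore maps $\chi-1$ to a function of $L^2$ norm at most
\[
k^{-(1-2\theta)(1-\theta)l/2}\,(5/\epsilon)^{n/2}\le(5\epsilon^\theta)^{n/2}.
\]
Here we used $(1-3\theta)(1+5\theta)\ge1+\theta$, which holds for $\theta\le1/15$. Altogether,
\[
W_1(\sigma,\nu)\le\frac\epsilon2+2\epsilon^{\theta^2n/2}+(5\epsilon^\theta)^{n/2}.
\]
Since $\epsilon\le1/\ln n$, we have $5\epsilon^\theta\le\epsilon^{\theta/2}$ for large $n$. The right side is then at most $\epsilon$ once $n\ge n_0(\alpha)$.
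\end{proof}

\section{Conclusion}

We have shown that, in high dimension, a net generated by words can be nearly as small as volume permits and still be searched in expected polynomial time. A cyclic shift and one rotation of boundedly many coordinates achieve this on the sphere, on the Stiefel manifolds and on the group, at every scale $\epsilon\le1/\ln n$. With a bounded number of rotations, the net on the real sphere is also equidistributed. Averaging over it integrates every $1$-Lipschitz function to within $\epsilon$, and the nodes are generated without any random input.

Three questions remain. Our method spreads a fixed overhead over many coordinates, so it does not improve the factor $7/3$ in $PU_2$. It relies on the arithmetic of the chosen rotations, so it gives no search algorithm for the Haar random rotations of \cite{CN}. Finally, we do not know how to make the search deterministic; a deterministic form of Theorem \ref{foursq} would suffice.

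\begin{thebibliography}{99}

\bibitem{AGR} M. Amy, A. N. Glaudell and N. J. Ross, \emph{Number-theoretic characterizations of some restricted Clifford+$T$ circuits}, Quantum \textbf{4} (2020), 252.

\bibitem{ABHHT} A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow and X. Tan, \emph{Depth-1 expanders on the unitary group and applications}, arXiv:2609.01605.

\bibitem{Bar} A. Barenco et al., \emph{Elementary gates for quantum computation}, Phys. Rev. A \textbf{52} (1995), 3457--3467.

\bibitem{BdS} Y. Benoist and N. de Saxc\'e, \emph{A spectral gap theorem in simple Lie groups}, Invent. Math. \textbf{205} (2016), 337--361.

\bibitem{BS} T. R. Blackman and Z. Stier, \emph{Fast navigation with icosahedral golden gates}, arXiv:2205.03007.

\bibitem{BG} J. Bourgain and A. Gamburd, \emph{A spectral gap theorem in $SU(d)$}, J. Eur. Math. Soc. \textbf{14} (2012), 1455--1511.

\bibitem{CP} E. Carvalho Pinto and C. Petit, \emph{Better path-finding algorithms in LPS Ramanujan graphs}, J. Math. Cryptol. \textbf{12} (2018), 191--202.

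\bibitem{CN} S. Chakraborty and H. Narayanan, \emph{Generating an equidistributed net on a unit $n$-sphere using random rotations}, arXiv:1812.01845.

\bibitem{DEP} R. Dalal, S. Evra and O. Parzanchevski, \emph{Optimal expansion in unitary groups I: Golden adelic groups and cutoff}, arXiv:2509.09047.

\bibitem{EP} S. Evra and O. Parzanchevski, \emph{Ramanujan complexes and golden gates in $PU(3)$}, Geom. Funct. Anal. \textbf{32} (2022), 193--235.

\bibitem{HRC} A. W. Harrow, B. Recht and I. L. Chuang, \emph{Efficient discrete approximations of quantum gates}, J. Math. Phys. \textbf{43} (2002), 4445--4451.

\bibitem{JMRW} F. G. Jeronimo, T. Mittal, S. Roy and A. Wigderson, \emph{Almost Ramanujan expanders from arbitrary expanders via operator amplification}, arXiv:2209.07024.

\bibitem{Kl} V. Kliuchnikov, \emph{Synthesis of unitaries with Clifford+$T$ circuits}, arXiv:1306.3200.

\bibitem{KMM} V. Kliuchnikov, D. Maslov and M. Mosca, \emph{Asymptotically optimal approximation of single qubit unitaries by Clifford and $T$ circuits using a constant number of ancillary qubits}, Phys. Rev. Lett. \textbf{110} (2013), 190502.

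\bibitem{KY} V. Kliuchnikov and J. Yard, \emph{A framework for exact synthesis}, arXiv:1504.04350.

\bibitem{Kn} M. Kneser, \emph{Klassenzahlen definiter quadratischer Formen}, Arch. Math. \textbf{8} (1957), 241--250.

\bibitem{Ku} G. Kuperberg, \emph{Breaking the cubic barrier in the Solovay--Kitaev algorithm}, arXiv:2306.13158.

\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak, \emph{Hecke operators and distributing points on the sphere I}, Comm. Pure Appl. Math. \textbf{39} (1986), S149--S186.

\bibitem{MH} J. Milnor and D. Husemoller, \emph{Symmetric bilinear forms}, Springer, 1973.

\bibitem{NN} B. H. Neumann and H. Neumann, \emph{Embedding theorems for groups}, J. London Math. Soc. \textbf{34} (1959), 465--479.

\bibitem{PS} O. Parzanchevski and P. Sarnak, \emph{Super-Golden-Gates for $PU(2)$}, Adv. Math. \textbf{327} (2018), 869--901.

\bibitem{PT} P. Pollack and E. Trevi\~no, \emph{Finding the four squares in Lagrange's theorem}, Integers \textbf{18A} (2018), A15.

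\bibitem{RaS} M. O. Rabin and J. O. Shallit, \emph{Randomized algorithms in number theory}, Comm. Pure Appl. Math. \textbf{39} (1986), S239--S256.

\bibitem{RS} N. J. Ross and P. Selinger, \emph{Optimal ancilla-free Clifford+$T$ approximation of $z$-rotations}, Quantum Inf. Comput. \textbf{16} (2016), 901--953.

\bibitem{San} I. N. Sanov, \emph{A property of a representation of a free group}, Dokl. Akad. Nauk SSSR \textbf{57} (1947), 657--659.

\bibitem{Sa} P. Sarnak, \emph{Letter to Scott Aaronson and Andy Pollington on the Solovay--Kitaev theorem and golden gates}, 2015.

\bibitem{St} Z. Stier, \emph{Short paths in $PU(2)$}, arXiv:2012.04695.

\end{thebibliography}

\end{document}
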